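# SPEEDY CATEGORICAL POLICY CONTROL: GROWTH OF THE SIGNED ITERATES AND COMPLEXITY ANALYSIS

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Speedy Q-learning is applied to categorical return distributions for policy control, its iterates are signed measures, and they have been observed to overflow. In this work, their worst-case growth is determined. With a unique optimal policy, the iterates always converge. However, for noisy rewards and action gap $\Delta$, reaching a fixed accuracy with probability $1-\delta$ takes $\delta^{-\Theta(1/\Delta)}$ iterations in the worst case, for every discount factor and every grid of at least three atoms. With several optimal policies, the worst-case total variation after $T$ iterations is exponential in $\sqrt T$, already for one state and two actions. If no tie lies on a cycle, it is of order $T^{L/4}$, where $L$ is the number of ties along a path. The expected values converge at their usual rate throughout. Finally, interpolating between consecutive greedy policies removes the instability without changing any expected value.

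**Key words.** Distributional reinforcement learning, Speedy Q-learning, signed measures, PAC bounds, products of random matrices.

**AMS subject classifications.** 68Q32, 68T05, 60B20, 60G42.

## 1. Introduction.

Categorical distributional reinforcement learning represents the law of the return on a fixed grid [2]. Rowland et al. [12] proved that categorical Q-learning converges if the optimal policy is unique. Böck and Heitzinger [3] combined this representation with Speedy Q-learning (SQL) [1] and proved a probably-approximately-correct (PAC) bound for policy evaluation. Later results for a fixed policy include near-minimax bounds [11, 13] and an asynchronous theory [7].

For control, two rules are given in [3]. The first has exactly the expected values of SQL but produces signed measures, whose weights exceeded the floating point range in one experiment. The second, adjusted rule produces probability measures but has other expected values, namely those of momentum value iteration [16].

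In this work, we ask *how large the signed iterates become, and whether they recover*. We know of no earlier convergence theorem or growth bound for them. Signed iterates also occur in distributional Q($\lambda$), where they are controlled by a contraction [15]. Ties between optimal actions are known to cause bounded oscillations [2, 4]. The effect found here is unbounded, because every change of the greedy policy can multiply the accumulated error. Such changes have been studied empirically as policy churn [14].

Section 2 fixes the notation, and Section 3 contains the results. The upper bounds are proved in Section 4. Section 5 gives a stable update rule, and Section 6 constructs the environments for the lower bounds.

## 2. Background.

**2.1. Signed Categorical Distributions.** Consider a finite Markov decision process (MDP) with discount factor $0<\gamma<1$, rewards bounded by $R_{\max}$, and $n:=|\mathcal X\times\mathcal A|\ge2$. The available actions may depend on the state. Put
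$$\beta:=\frac1{1-\gamma},\qquad \bar\beta:=\frac1{1-\sqrt\gamma},\qquad V:=\beta R_{\max},\qquad \Lambda:=\sqrt{2V}.$$
The mean rewards are $\bar r$, the transition operator is $P$, and $(\max Q)(x):=\max_aQ(x,a)$. Policies are deterministic.

The atoms are $-V=z_1<\dots<z_N=V$. The projection $\Pi_{\mathcal C}$ splits mass linearly between neighbouring atoms. It therefore preserves the integral of every continuous function that is affine between consecutive atoms, also for signed measures on $[-V,V]$.

At iteration $k$, a reward $r_k$ and a successor $x_k'$ are sampled for every pair $(x,a)$. For measures $\nu^x$ indexed by states, define the linear map
$$(A_k\nu)^{(x,a)}:=\Pi_{\mathcal C}\,(z\mapsto r_k+\gamma z)_\#\,\nu^{x_k'}.$$
With $\eta[\pi]^x:=\eta^{(x,\pi(x))}$, the projected stochastic Bellman operator is $\Pi_{\mathcal C}\mathcal T_k^\pi\eta=A_k\eta[\pi]$.

We use the seminorm $\|\nu\|:=(\int_{-V}^VF_\nu^2)^{1/2}$, maximised over the components of a family. The Cramér distance is $\bar\ell_2(\eta,\eta')=\|\eta-\eta'\|$, which is at most $\Lambda$ for probability measures. Moreover,
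$$\|(A_k\nu)^{(x,a)}\|\le\sqrt\gamma\,\|\nu^{x_k'}\|+\Lambda|\nu^{x_k'}(\mathbb R)|.\tag{2.1}$$
For mass zero, this holds because the affine map scales the seminorm by $\sqrt\gamma$ and $\Pi_{\mathcal C}$ averages $F_\nu$ over the grid cells. The general case follows by subtracting $\nu(\mathbb R)\delta_V$.

**2.2. Speedy Categorical Policy Evaluation.** For a fixed policy $\pi$, this algorithm (SCPE) returns the average of $\mathcal D_0,\dots,\mathcal D_{T-1}$, where $\mathcal D_0=A_0\eta_0[\pi]$ and $\mathcal D_k=A_k\mathcal D_{k-1}[\pi]$ [3, proof of Lemma 4.3]. By [3, Theorem 3.1 and Corollary 3.3], the average converges almost surely to the fixed point of $\Pi_{\mathcal C}\mathcal T^\pi$. With probability at least $1-\delta$, its error in $\bar\ell_2$ is at most
$$\mathcal B(T,\delta):=\Lambda\bar\beta\left(\frac{\sqrt\gamma}T+\sqrt{\frac{2\log(2nN/\delta)}T}\right).\tag{2.2}$$

## 3. Speedy Categorical Policy Control.

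Let $\pi_k$ be greedy for the expected values of $\eta_k$. The control rule [3, (5.1)] reads
$$\eta_{k+1}=\frac k{k+1}\eta_k+\frac1{k+1}\mathcal D_k,\qquad \mathcal D_k:=kA_k\eta_k[\pi_k]-(k-1)A_k\eta_{k-1}[\pi_{k-1}].\tag{3.1}$$
We measure the size of the iterates by the total variation
$$\Theta_T:=\max_{(x,a)}\sum_{i=1}^N\big|\eta_T^{(x,a)}(\{z_i\})\big|,$$
which equals $1$ for probability measures. A *switch* is a time $k\ge1$ with $\pi_k\ne\pi_{k-1}$, and $J_T$ is the number of switches up to time $T$. The *action gap* $\Delta$ is the smallest positive value of $(\max Q^*)(x)-Q^*(x,a)$.

**ASSUMPTION 1.** *The samples are independent across pairs and iterations. The initial guess $\eta_{-1}=\eta_0$ consists of categorical probability measures. Ties are broken by a fixed order of the actions.*

For a reward vector $R$, the action values $Q^\pi[R]$ are linear in $R$. Let $\sigma_i^2:=\mathbb E[\operatorname{Var}(r_k\mid x_k')]$ be the reward noise of the pair $i$.

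**ASSUMPTION 2.** *There is $\sigma>0$ such that, for all $\pi$, $x$ and $a\neq b$, the coefficients in $Q^\pi[R](x,a)-Q^\pi[R](x,b)=\sum_ic_iR_i$ satisfy $\sum_ic_i^2\sigma_i^2\ge\sigma^2$.*

It suffices that at most one action per state has $\sigma_i=0$. Indeed, the expected discounted number of visits to $(x,a)$ is some $g\ge1$ when starting from $(x,a)$ and at most $\gamma g$ when starting from $(x,b)$. Hence $c_{(x,a)}\ge1-\gamma$, and likewise $c_{(x,b)}\le-(1-\gamma)$.

**THEOREM 3.1.** *Let Assumption 1 hold, let the optimal policy $\pi^*$ be unique, and let $\eta_{\mathcal C}$ be the fixed point of $\Pi_{\mathcal C}\mathcal T^{\pi^*}$. Then $\eta_T\to\eta_{\mathcal C}$ almost surely. If Assumption 2 also holds, then with probability at least $1-\delta$,*
$$\bar\ell_2(\eta_T,\eta_{\mathcal C})\le\mathcal B(T,\delta/3)+\frac\Lambda T\left(\frac2\delta\right)^{C/\Delta},$$
*where $C$ depends only on $n,\gamma,R_{\max},\sigma$. Without Assumption 2, the bound holds with the exponent $C/\Delta^2$, where $C$ depends only on $n,\gamma,R_{\max}$.*

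A state is *tied* if it has several optimal actions. Draw an edge $x\to y$ whenever an optimal action at $x$ can lead to $y$. Loops count as cycles. We write $X_T=O_{\mathbb P}(a_T)$ if $X_T/a_T$ is bounded in probability.

**THEOREM 3.2.** *Under Assumptions 1 and 2, $\log\Theta_T=O_{\mathbb P}(\sqrt T)$. If no tied state lies on a cycle and every path contains at most $L$ tied states, then $\Theta_T=O_{\mathbb P}(T^{L/4})$.*

The next three results show that the orders $1/\Delta$, $\sqrt T$ and $T^{L/4}$ are attained. They are stated under Assumption 1, and all their environments satisfy Assumption 2. Here $G$ is a standard normal variable.

**THEOREM 3.3.** *Fix any $\gamma\in(0,1)$ and any grid with $N\ge3$. There are a state-action space, an initial guess, and constants $c,\sigma,\Delta_0>0$ with the following properties.*

*(a) For each $0<\Delta\le\Delta_0$, some MDP with a unique optimal policy and gap $\Delta$ satisfies, for all $0<\epsilon\le1$ and $0<\delta\le1/16$,*
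$$\mathbb P\big(\bar\ell_2(\eta_T,\eta_{\mathcal C})>\epsilon\big)\ge2\delta\qquad\text{at } T=\lceil\epsilon^{-1}\delta^{-c/\Delta}\rceil.$$

*(b) Some MDP with ties satisfies $\liminf_T\mathbb P(\log\Theta_T\ge ct\sqrt T)\ge\mathbb P(|G|>t)$ for all $t>0$.*

Divergence requires neither a large environment nor a special initial guess.

**THEOREM 3.4.** *Let $\pm u$ be atoms with $\gamma\le u/V\le(1-\gamma)/(1+\gamma)$. Consider one state with a safe action paying $0$ and a risky action paying $\pm(1+\gamma)u$ with equal probability. Ties go to the safe action. There is $\lambda=\lambda(\gamma)\ge\frac1{16}\log(1+\gamma^2)$ such that, for every initial guess, almost surely*
$$J_T\to\infty\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\log\Theta_T}{J_T}\ge\lambda.$$
*If $N=4$, the ratio converges to $\lambda$ almost surely, and $T^{-1/2}\log\Theta_T$ converges in distribution to $\lambda|G|$.*

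For $\gamma=1/4$, every equally spaced grid with $N\ge4$ contains such atoms.

**PROPOSITION 3.5.** *Let $\gamma\le1/2$, let $0$ be an atom, and let $\eta_0\equiv\delta_0$. For every $L\ge1$, there are an MDP as in the second part of Theorem 3.2 and $c>0$ with $\liminf_T\mathbb P(\Theta_T\ge cT^{L/4})>0$.*

Let $T(\epsilon,\delta)$ be the least $T_0$ such that $\mathbb P(\bar\ell_2(\eta_T,\eta_{\mathcal C})>\epsilon)\le\delta$ for all $T\ge T_0$. For the family in Theorem 3.3(a), the results give
$$\epsilon^{-1}\delta^{-c/\Delta}\le T(\epsilon,\delta)\le C'\epsilon^{-2}\log(1/\delta)+\epsilon^{-1}\delta^{-C'/\Delta},$$
with $C'$ independent of $\epsilon$, $\delta$ and $\Delta$. The expected values of the same iterates need only $\mathcal O(\epsilon^{-2}\log(1/\delta))$ iterations, whatever the gap [1]. Thus the agreement between the two sample complexities, found in [3] for evaluation, fails for this control rule by a factor exponential in $1/\Delta$.

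## 4. Analysis.

Let $\mathcal F_k$ be generated by the samples of the iterations $0,\dots,k-1$, and let $\chi_k$ be the indicator of a switch at time $k$.

**4.1. Step 1: Increments and Expected Values.** Put $S_k:=k\eta_k$, $W_0:=\eta_0[\pi_0]$, and $W_k:=S_k[\pi_k]-S_{k-1}[\pi_{k-1}]$ for $k\ge1$. Each $W_k^x$ is $\mathcal F_k$-measurable and has mass one. By (3.1),
$$S_{k+1}-S_k=\mathcal D_k=A_kW_k,\qquad W_k=\mathcal D_{k-1}[\pi_k]+\big(S_{k-1}[\pi_k]-S_{k-1}[\pi_{k-1}]\big),\tag{4.1}$$
where the second identity holds for $k\ge1$. The bracket causes the instability: at a switch, it feeds the whole accumulated sum into a single sample update.

Denote the first moments of $S_k,\mathcal D_k,W_k$ by $s_k,d_k,w_k$. As in [3, 8], they follow SQL:
$$d_k(x,a)=r_k+\gamma w_k(x_k'),\qquad w_{k+1}=\max s_{k+1}-\max s_k.\tag{4.2}$$
Since $\|w_{k+1}\|_\infty\le\|d_k\|_\infty$, induction gives $\|w_k\|_\infty,\|d_k\|_\infty\le V$. With the martingale $M_k:=\sum_{j<k}(d_j-\bar r-\gamma Pw_j)$, summation yields, for $k\ge1$,
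$$s_k=R_k+\gamma P\max s_{k-1},\qquad R_k:=k\bar r+\gamma Pw_0+M_k.\tag{4.3}$$

**4.2. Step 2: The Last Suboptimal Policy.** Let $\tau$ be the first time from which all $\pi_k$ are optimal. If every action is optimal, then $\tau=0$. Otherwise we use a time-uniform form of the argument in [1].

**LEMMA 4.1.** *With probability at least $1-\delta$, $\tau\le28\beta^2V^2\Delta^{-2}\log(2n/\delta)$.*

*Proof.* Put $l:=\log(2n/\delta)\ge1$ and $\theta:=\Delta/(4\beta)$. Conditionally, each coordinate of an increment of $M_k$ lies in an interval of length $2V$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-\delta$ we have $\|M_k\|_\infty\le\theta k+V^2l/(2\theta)$ for all $k$.

By (4.3), $e_k:=\|s_k-kQ^*\|_\infty$ satisfies $e_k\le\gamma e_{k-1}+2V+\|M_k\|_\infty$. Using $\Delta\le2V$, we obtain
$$e_k\le\beta\left(2V+\theta k+\frac{V^2l}{2\theta}\right)\le\frac{\Delta k}4+\frac{6\beta^2V^2l}\Delta.$$
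For $k>24\beta^2V^2l/\Delta^2$, this is less than $\Delta k/2$, so $\pi_k$ is optimal. Rounding costs at most $1\le4V^2/\Delta^2$. ∎

**4.3. Step 3: The Cost of a Switch.** Define $\tilde{\mathcal D}_0:=\mathcal D_0$, $\tilde{\mathcal D}_k:=A_k\tilde{\mathcal D}_{k-1}[\pi_k]$, and $\tilde\eta_T:=\frac1T\sum_{k<T}\tilde{\mathcal D}_k$. These are probability measures. Put $\kappa:=(1+\sqrt\gamma)/(1-\sqrt\gamma)$.

**LEMMA 4.2.** *If no switch occurs in $(K,T]$, then $\bar\ell_2(\eta_T,\tilde\eta_T)\le\Lambda K\kappa^{J_T}/T$.*

*Proof.* Let $e_k:=\|\mathcal D_k-\tilde{\mathcal D}_k\|$ and $Y_k:=\Lambda K+2\sum_{j\le k}e_j$. At a switch $k\le T$, the bracket in (4.1) has mass zero. Comparing its summands with the $\tilde{\mathcal D}_j$ bounds its seminorm by $Y_{k-1}$. Hence (2.1) gives $e_k\le\sqrt\gamma(e_{k-1}+\chi_kY_{k-1})$, with $e_0=0$. Summing, we find
$$Y_k\le\Lambda K+(\kappa-1)\sum_{j=1}^k\chi_jY_{j-1}.$$
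Induction yields $Y_T\le\Lambda K\kappa^{J_T}$, and $T\bar\ell_2(\eta_T,\tilde\eta_T)\le Y_T$. ∎

**4.4. Step 4: Counting the Switches.** The first lemma is a Tanaka-type estimate that is uniform in the drift.

**LEMMA 4.3.** *Let $|Z_0|\le1$. Suppose that the increments of the adapted process $Z_k$ are bounded by $1$, have a constant conditional mean $\mu$, and have conditional variance at least $v>0$. Then*
$$\mathbb E\,\#\{0\le k<t:|Z_k|\le1\}\le104\sqrt t/v.$$

*Proof.* By symmetry, let $0\le\mu\le1$. Write $Z_k=Z_0+\mu k+Z_k'$, where the martingale $Z'$ satisfies $\mathbb E|Z_k'|\le\sqrt k$. Let $f$ be the convex $C^1$ function with $f=0$ on $[2,\infty)$ and $f''=\mathbb 1_{[-2,2]}$. Then $-4\le f'\le0$, $0\le f(z)\le4(2-z)^+$, and
$$f(Z_{k+1})\ge f(Z_k)+f'(Z_k)(Z_{k+1}-Z_k)+\tfrac12(Z_{k+1}-Z_k)^2\,\mathbb 1\{|Z_k|\le1\}.$$
Thus $v/2$ times the expected count is at most
$$4(3+\sqrt t)+4\sum_{k<t}\mu\,\mathbb P(Z_k<2).$$
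For $k\ge1$, Markov's inequality gives $\mu\,\mathbb P(Z_k<2)\le\mu\,\mathbb P(3+|Z_k'|>\mu k)\le4/\sqrt k$. The display is therefore at most $16\sqrt t+4(1+8\sqrt t)\le52\sqrt t$. ∎

**LEMMA 4.4.** *Under Assumptions 1 and 2, there is $C=C(n,\gamma,R_{\max},\sigma)$ such that $J_T\le C\sqrt{T\log(2/\delta)}$ with probability at least $1-\delta$.*

*Proof.* By (4.3), the Bellman residual of $s_k$ for the reward vector $R_k$ is at most $V$. Hence $\|s_k-Q^\pi[R_k]\|_\infty\le\beta V$ for a policy $\pi$ that is optimal for $R_k$. If the greedy action at $x$ changes between $a$ and $b$ at time $k$, then $|s_k(x,a)-s_k(x,b)|\le2V$. Consequently, at every switch one of the finitely many processes
$$Z_k:=\frac{Q^\pi[R_k](x,a)-Q^\pi[R_k](x,b)}{4\beta V}$$
lies in $[-1,1]$.

For fixed $(\pi,x,a,b)$, the coefficients in Assumption 2 satisfy $\sum_i|c_i|\le2\beta$. The increment $R_{k+1}-R_k=d_k-\gamma Pw_k$ is bounded by $2V$ and has conditional mean $\bar r$. Its coordinates are conditionally independent, with variances at least $\sigma_i^2$. So Lemma 4.3 applies with $v=\sigma^2/(4\beta V)^2$, starting from any visit to $[-1,1]$. For some $C_0\ge1$ and every stopping time $\zeta$, it follows that
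$$\mathbb E[J_{\zeta+t}-J_\zeta\mid\mathcal F_\zeta]\le C_0\sqrt t\qquad\text{on }\{\zeta<\infty\}.$$

Let $m:=\lceil\log(2/\delta)\rceil$. If $m>T$, the claim follows from $J_T\le T$. Otherwise, put $t:=\lceil T/m\rceil$ and divide the switches into consecutive groups of $h:=\lceil16C_0\sqrt t\rceil$. Call a group quick if it ends within $t$ steps of the previous group, or of time $0$ for the first. Given the past, this has probability at most $1/16$. If $J_T\ge2mh$, then at least $m$ of the first $2m$ groups are quick, which has probability at most $\binom{2m}m16^{-m}\le4^{-m}\le\delta$. Finally, $2mh\le C\sqrt{T\log(2/\delta)}$. ∎

**4.5. Step 5: Proofs of the Upper Bounds.**

*Proof of Theorem 3.1.* Let $\mathcal D_k^*$ and $\eta_T^*$ be the SCPE iterates for $\pi^*$ on the same samples. By (2.1), $\|\tilde{\mathcal D}_k-\mathcal D_k^*\|\le\Lambda\sqrt\gamma^{\,(k-\tau)^+}$, so
$$\bar\ell_2(\tilde\eta_T,\eta_T^*)\le\Lambda(\tau+\bar\beta)/T.\tag{4.4}$$
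No switch occurs after $\tau$. Lemma 4.2 therefore gives
$$\bar\ell_2(\eta_T,\eta_{\mathcal C})\le\bar\ell_2(\eta_T^*,\eta_{\mathcal C})+\frac\Lambda T\big(\tau+\bar\beta+\tau\kappa^{J_\tau}\big).$$
As $\tau$ is almost surely finite, convergence follows.

Now apply (2.2), Lemma 4.1 and Lemma 4.4, each with $\delta/3$. The last is applied at the deterministic time supplied by Lemma 4.1. We obtain $\tau\le C\Delta^{-2}\log(2/\delta)$ and $J_\tau\le C\Delta^{-1}\log(2/\delta)$. Since $\Delta\le2V$, the bracket is at most $(2/\delta)^{C/\Delta}$ after enlarging $C$. Without Assumption 2, use $J_\tau\le\tau$ instead. ∎

*Proof of Theorem 3.2.* On categorical measures of mass zero, $\|\cdot\|$ is equivalent to the total variation norm. Lemma 4.2 with $K=T$ thus bounds $\Theta_T$ by a constant times $\kappa^{J_T}$, and Lemma 4.4 proves the first claim.

For the second, let $\mathcal X_l$ contain the states from which every path meets at most $l$ tied states, the starting state included. Let $\mathcal K_l$ contain the pairs all of whose successors lie in $\mathcal X_l$. If $x\in\mathcal X_l$ and $a$ is optimal, then $(x,a)\in\mathcal K_l$. If $x$ is also tied, then $(x,a)\in\mathcal K_{l-1}$. Define
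$$\omega_k^l:=\max_{x\in\mathcal X_l}\|W_k^x\|,\qquad b_T^l:=\max_{k\le T}\max_{(x,a)\in\mathcal K_l}\|S_k^{(x,a)}\|,\qquad b_T^{-1}:=0.$$
For $\tau<k\le T$, only tied states change their action. By (2.1) and (4.1),
$$\omega_k^l\le\sqrt\gamma\,\omega_{k-1}^l+\Lambda+2\chi_kb_T^{l-1}.$$
The times $k\le\tau$ contribute a finite random constant. Minkowski's inequality gives
$$\Big(\sum_{k\le T}(\omega_k^l)^2\Big)^{1/2}\le\bar\beta\big(\Lambda\sqrt T+2\sqrt{J_T}\,b_T^{l-1}\big)+O_{\mathbb P}(1).\tag{4.5}$$

We show $b_T^l=O_{\mathbb P}(T^{1+l/4})$ by induction on $l$. By the bound for $l-1$ and Lemma 4.4, (4.5) is $O_{\mathbb P}(T^{1+l/4})$. With $\bar A:=\mathbb EA_k$, we have
$$S_k=\bar A\big(W_0+S_{k-1}[\pi_{k-1}]\big)+E_k,\qquad E_k:=\sum_{j<k}(A_j-\bar A)W_j.$$
On $\mathcal K_l$, the increments of the martingale $E_k$ are bounded by the predictable quantities $2(\omega_j^l+\Lambda)$. Stop before the sum of their squares exceeds a large multiple of $T^{2+l/2}$ and apply Doob's inequality. This shows that the maximum of $\|E_k^{(x,a)}\|$ over $k\le T$ and $\mathcal K_l$ is $O_{\mathbb P}(T^{1+l/4})$.

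By (2.1), $b_T^l\le\sqrt\gamma\,b_T^l+\Lambda(T+1)+O_{\mathbb P}(T^{1+l/4})$, which completes the induction. The set $\mathcal K_L$ contains all pairs, and division by $T$ proves the claim. ∎

## 5. Interpolated Policy Control.

It is possible to keep both the probability measures and the expected values of SQL. Writing a difference of maxima as an average is a familiar tool in the analysis of value iteration, see, e.g., [6]. Here we use it to define the update.

For $k\ge1$ and a state $x$, let $a:=\pi_{k-1}(x)$ and $b:=\pi_k(x)$. Put
$$g^+:=s_k(x,b)-s_k(x,a),\qquad g^-:=s_{k-1}(x,a)-s_{k-1}(x,b),\qquad\vartheta_k(x):=\frac{g^+}{g^++g^-},$$
with $0/0:=1$. Both $g^+$ and $g^-$ are nonnegative. Keep $\mathcal D_0$ and the averaging in (3.1), but for $k\ge1$ use
$$\mathcal D_k:=A_k\big(\vartheta_k\mathcal D_{k-1}[\pi_k]+(1-\vartheta_k)\mathcal D_{k-1}[\pi_{k-1}]\big).\tag{5.1}$$
The adjusted rule [3, (5.2)] corresponds to $\vartheta_k\equiv1$.

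**THEOREM 5.1.** *Under Assumption 1, the iterates of (5.1) are probability measures whose expected values are exactly the SQL iterates. If the optimal policy is unique, then $\eta_T\to\eta_{\mathcal C}$ almost surely, and with probability at least $1-\delta$,*
$$\bar\ell_2(\eta_T,\eta_{\mathcal C})\le\mathcal B(T,\delta/2)+\frac\Lambda T\left(\bar\beta+\frac{28\beta^2V^2\log(4n/\delta)}{\Delta^2}\right).$$

*Proof.* Convex combinations and $A_k$ preserve probability measures. Since $d_{k-1}(x,b)-d_{k-1}(x,a)=g^++g^-$, the mixture in (5.1) has the mean
$$d_{k-1}(x,a)+g^+=s_k(x,b)-s_{k-1}(x,a)=(\max s_k-\max s_{k-1})(x).$$
So (4.2) holds, and with it Lemma 4.1. If $\pi^*$ is unique, then $\mathcal D_k=A_k\mathcal D_{k-1}[\pi^*]$ for $k>\tau$. Hence (4.4) applies to these iterates, and Section 2.2 finishes the proof. ∎

## 6. Environments for the Lower Bounds.

In each environment, the greedy action is determined by whether a walk $Z_k=\xi_0+\dots+\xi_{k-1}$ with independent steps $\pm1$ is positive. Switches are then crossings between $0$ and $1$.

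For a symmetric walk, the number of crossings is the running maximum of the symmetric walk $-\sum_j\operatorname{sgn}(Z_j-\frac12)\xi_j$. By Donsker's theorem, its diffusive rescaling converges to the running maximum of Brownian motion. In particular, the number of crossings up to $T$, divided by $\sqrt T$, converges in distribution to $|G|$.

**6.1. Ring.** *Proof of Theorem 3.3.* Fix an interior atom $z_*$, and put $r_*:=(1-\gamma)z_*$ and $c_0:=R_{\max}-|r_*|>0$. Let $m\ge2$ be chosen below and $\theta:=\gamma^m$. There are five decision states $x_1,\dots,x_5$, each with two actions.

- Action $a$ leads along a private path $x_i\to x_{i,1}\to\dots\to x_{i,m-1}$ and then to a uniformly random decision state.
- Action $b$ leads along a shared path $x_i\to y_1\to\dots\to y_{m-1}\to x_1$.

The other states have one action. All rewards are $r_*$, except that $y_1$ pays $r_*+c_0\xi_k$, where $\mathbb E\xi_k=h\in[0,\frac12]$. For $h>0$, action $b$ is uniquely optimal and $\Delta=\gamma c_0h$. For $h=0$, the decision states are tied. Ties go to $a$. The initial guess is $\delta_{z_*}$, except at $x_{1,1}$, where it is the distribution on $\{-V,V\}$ with mean $z_*$.

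Under any policy, the expected discounted number of visits to $y_1$ is at least $\gamma$ after $b$ and at most $\gamma\theta/(1-\theta)$ after $a$. For $\theta\le1/3$, Assumption 2 therefore holds uniformly in $h$.

*The policy.* Both paths have length $m$, and all initial means are $z_*$. By induction in (4.2), the means at $x_i$ do not depend on $i$, and
$$s_k(x_i,b)-s_k(x_i,a)=\gamma c_0Z_{k-1}\qquad(k\ge1).$$
So all decision states choose $a$ exactly when $\iota_k:=\mathbb 1\{Z_{k-1}\le0\}$ equals one, with $\iota_0:=1$. The policies are thus independent of the random transitions. We condition on the whole walk.

*The distributions.* The functional $H(\nu):=\int(z-z_*)^+\,d\nu$ is preserved by $\Pi_{\mathcal C}$, and a transition with reward $r_*$ multiplies it by $\gamma$. Let $\mathsf P$ be the orthogonal projection of $\mathbb R^5$ onto the four-dimensional space of vectors with sum zero. Define
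$$U_k:=\mathsf P\big(H(S_k^{(x_i,a)})\big)_i,\qquad g_k:=\mathsf P\big(H(W_k^{x_i})\big)_i.$$
Since $S_k^{(x_i,b)}$ does not depend on $i$, we have $g_k=\iota_kU_k-\iota_{k-1}U_{k-1}$ for $k\ge1$. Let $x_{\phi_k(i)}$ be the successor of $x_{i,m-1}$ sampled at iteration $k$. Following (4.1) along the private paths gives $U_0=0$, $U_1=\dots=U_m\neq0$, and
$$U_{k+m}=U_{k+m-1}+\zeta_k,\qquad\zeta_k:=\theta\,\mathsf P\big(g_k(\phi_k(i))\big)_i\qquad(k\ge1).\tag{6.1}$$

The vectors $g_k$ and $U_{k+m-1}$ are determined by the $\phi_j$ with $j<k$. Given these, the $g_k(\phi_k(i))$ are independent with mean zero and variance $|g_k|^2/5$. Hence $\zeta_k$ is centred, its covariance is $\theta^2|g_k|^2/5$ times the identity on the range of $\mathsf P$, and $|\zeta_k|\le\sqrt5\,\theta|g_k|$.

*Growth.* Let $K$ be an absolute constant such that the remainder in the second-order Taylor expansion of $1/|y+\zeta|$ is at most $K|\zeta|^3/|y|^4$ for $|\zeta|\le|y|/2$. As $m\gamma^m\to0$, we can choose $m$ with
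$$9\theta\le\tfrac12,\qquad(1-9\theta)^m\ge\tfrac12,\qquad9K\theta\le\tfrac1{20}.$$
We claim that $|U_{j+1}-U_j|\le9\theta|U_j|$ for all $j\ge1$. This is clear for $j<m$. Suppose it holds for $j<k+m-1$, and write $y:=U_{k+m-1}$. Then $|U_k|,|U_{k-1}|\le2|y|$, so $|\zeta_k|\le4\sqrt5\,\theta|y|\le9\theta|y|$, proving the claim.

In particular, $U_j\ne0$ for $j\ge1$. At a switch, $k\ge2$ and $g_k\in\{U_k,-U_{k-1}\}$, so $|g_k|\ge(1+9\theta)^{-m}|y|\ge|y|/2$.

In four dimensions, the Laplacian of $1/|y|$ is $-1/|y|^3$. Taking the conditional expectation in (6.1), we obtain
$$\mathbb E\frac1{|y+\zeta_k|}\le\frac1{|y|}-\Big(\frac1{10}-9K\theta\Big)\frac{\theta^2|g_k|^2}{|y|^3}\le\frac1{|y|}\Big(1-\frac{\theta^2\chi_k}{80}\Big).$$
Iteration yields, for $T\ge m$,
$$\mathbb E\big[\,|U_T|^{-1}\,\big|\,(\xi_k)_k\big]\le|U_1|^{-1}\exp(-\theta^2J_{T-m}/80).\tag{6.2}$$

*Part (b).* Take $h=0$. Since $|U_T|\le2\sqrt5\,VT\Theta_T$, (6.2) gives $\log\Theta_T\ge\theta^2J_{T-m}/80-\log T-O_{\mathbb P}(1)$. The claim follows from the limit law for the crossings.

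*Part (a).* Take $h>0$. From $0$, the walk reaches $1$ in mean time $1/h$. From $1$, it returns to $0$ with probability $(1-h)/(1+h)\ge e^{-3h}$, and the conditional mean time is again $1/h$. Put
$$j:=\left\lfloor\frac{\log(1/(8\delta))}{3h}\right\rfloor,\qquad t:=\frac{\log(1/\delta)}h.$$
By Markov's inequality, $j$ round trips are completed within $4j/h$ steps with probability at least $e^{-3hj}/2\ge4\delta$.

Choose $c$ so that $\delta^{-c/\Delta}=e^{c't}$ with $0<c'\le\theta^2/2000$. For sufficiently small $h$, uniformly in $\epsilon\le1$ and $\delta\le1/16$, we have $j\ge t/24$ and $T\ge4j/h+m+1$. On the event above, $J_{T-m}\ge2j$. By (6.2), with probability at least $2\delta$,
$$|U_T|\ge\tfrac12|U_1|e^{\theta^2t/960}.$$
The measure $\eta_{\mathcal C}^{(x_i,a)}$ does not depend on $i$, and $|H(\nu)|\le\Lambda\|\nu\|$ for mass zero. Therefore $|U_T|\le\sqrt5\,\Lambda T\,\bar\ell_2(\eta_T,\eta_{\mathcal C})$. As $T\le2\epsilon^{-1}e^{c't}$ and $t\ge1/h$, the distance exceeds $\epsilon$ when $h$ is small enough. ∎

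**6.2. Two-Armed Bandit.** *Proof of Theorem 3.4.* Let $(1+\gamma)u\xi_k$ be the risky reward. Both actions have the same successor, so the risky action is greedy exactly when $\iota_k:=\mathbb 1\{Z_k\ge1\}$ equals one, for $k\ge1$. By recurrence, $J_T\to\infty$. Equation (4.2) becomes
$$w_{k+1}=\gamma w_k+(1+\gamma)u\,(Z_{k+1}^+-Z_k^+).\tag{6.3}$$
With the standard basis $e_+,e_-$ of $\mathbb R^2$, define
$$H(\nu):=e_+\int(z-u)^+\,d\nu+e_-\int(-u-z)^+\,d\nu,\qquad U_k:=H(S_k^{\rm risky}).$$
The projection preserves $H$. Since $\gamma V\le u$, we have $H(S_k^{\rm safe})=0$. For $z'=(1+\gamma)u+\gamma z$, we have $z'>-u$ and $(z'-u)^+=\gamma(u+z)+\gamma(-u-z)^+$. The negative reward is symmetric. With $B_\pm:=\gamma e_\pm e_\mp^\top$, it follows that
$$U_{k+1}=U_k+B_{\xi_k}(\iota_kU_k-\iota_{k-1}U_{k-1})+\gamma(u+\xi_kw_k)e_{\xi_k}\qquad(k\ge1).\tag{6.4}$$

*Cycles.* Let $p_0<p_1<\dots$ be the times at which the walk arrives at $1$ from $0$. The cycles between them are independent and identically distributed. The logarithm of their length is integrable, so $\log p_{j+1}=o(j)$ almost surely. For $X_j:=U_{p_j}$, (6.4) gives
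$$X_j=F_jX_{j-1}+Y_j,\qquad|Y_j|\le C(p_j-p_{j-1}).$$
The matrix $F_j$ depends only on the steps of cycle $j$, and $Y_j$ depends on these and on $w_{p_{j-1}}$. The bound on $Y_j$ holds because, starting from $X_{j-1}=0$, all increments in the cycle are bounded except the one following the first return to $0$. That increment is at most a constant times the elapsed time.

To compute $F_j$, write $p=p_{j-1}$, let $p+q$ be the first return to $0$, and put
$$\Sigma_i:=I+B_{\xi_p}+B_{\xi_{p+1}}B_{\xi_p}+\dots+B_{\xi_{p+i-1}}\cdots B_{\xi_p}.$$
The linear part of $U_p\mapsto U_{p+i}$ is $\Sigma_i$ for $i\le q$. For the rest of the cycle it is $F_j=\Sigma_q-B_{\xi_{p+q}}\Sigma_{q-1}$. Each $\Sigma_i$ equals $I+ye_{-\xi_p}^\top$ with a uniformly bounded vector $y\ge0$, so $\det\Sigma_i\ge1$. There are two cases.

- If $q=1$, then $F_j$ is $I$ or $I+B_--B_+$. The latter occurs with probability $1/4$, has determinant $1+\gamma^2$, and has no real eigenvector.
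- If $q\ge3$, the last two steps before the return are negative. As $B_-^2=0$, we get $F_j=(I-B_{\xi_{p+q}})\Sigma_q$, and so $\det F_j\ge1$.

All these matrices and their inverses are uniformly bounded. The Lyapunov exponents $\lambda_1\ge\lambda_2$ of $\Phi_j:=F_j\cdots F_1$ satisfy
$$2\lambda_1\ge\lambda_1+\lambda_2=\mathbb E\log\det F_1\ge\tfrac14\log(1+\gamma^2).$$
Set $\lambda:=\lambda_1/2$. We show next that $j^{-1}\log|X_j|\to\lambda_1$ almost surely.

*Upper bound.* Given $\varepsilon>0$, choose a block length $l$ with $\mathbb E\log\|\Phi_l\|\le(\lambda_1+\varepsilon)l$. Every block product has norm at least one. Hence each $\|F_j\cdots F_{i+1}\|$ is at most a constant times the product of the norms of all complete blocks up to $j$. The law of large numbers and $\max_{i\le j}|Y_i|\le e^{o(j)}$ give $\limsup j^{-1}\log|X_j|\le\lambda_1$.

*Lower bound.* We use two theorems on such products. By Oseledets [10], almost surely the singular values of $\Phi_j$ have the growth rates $\lambda_1,\lambda_2$, and the vectors growing at a rate below $\lambda_1$ form a subspace $E$. It is trivial if $\lambda_1=\lambda_2$, and otherwise a line with rate $\lambda_2$. By Furstenberg and Kifer [5], if no line is invariant under all possible factors, then each fixed nonzero vector almost surely grows at rate $\lambda_1$. This hypothesis holds by the case $q=1$.

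Uniformly in $y$,
$$\operatorname{dist}(\Phi_jy,\Phi_jE)=e^{\lambda_1j+o(j)}\operatorname{dist}(y,E).$$
Indeed, if $E$ is spanned by a unit vector $f$, the factor is $|\det\Phi_j|/|\Phi_jf|$, and otherwise the singular values give the claim. Since $\lambda_1>0$, the sequence $\Phi_j^{-1}X_j=X_0+\sum_{i\le j}\Phi_i^{-1}Y_i$ converges in $\mathbb R^2/E$ to some $\Gamma$. If $\Gamma\ne0$, then $|X_j|\ge e^{\lambda_1j+o(j)}$.

It remains to exclude cancellation. The pairs $(X_j,w_{p_j})$ form a Markov chain. Let $\psi(X,w)$ be the probability, starting from $(X,w)$, that $\liminf j^{-1}\log|X_j|<\lambda_1$. Run the chain from $(X,w)$ and $(X',w)$ with the same steps, where $X\ne X'$. The two limits $\Gamma$ differ by $X-X'$ modulo $E$, which is almost surely nonzero. Thus
$$\psi(X,w)+\psi(X',w)\le1.\tag{6.5}$$

From any state, begin a cycle with the steps $(-,-)$, and let $w'$ be the resulting value in (6.3).

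- If $w'\ne0$, finish with $(-,+,+,+)$ or $(+,-,+,+)$. The final values of $w$ agree, and those of $X$ differ by $\gamma(1-\gamma)w'(e_++e_-)$.
- If $w'=0$, finish with $(+,+)$ or $(+,-,+,+)$. The final values of $w$ agree, and those of $X$ differ by $\gamma u(e_++e_-)$.

Each of these cycles has probability at least $2^{-6}$, so (6.5) implies $\psi\le1-2^{-7}$ everywhere. By Lévy's zero-one law, $\psi(X_j,w_{p_j})$ converges to the indicator of the exceptional event. That event therefore has probability zero.

*Conclusion.* For $p_j\le T<p_{j+1}$, the vector $U_T$ is the image of $X_j$ under a bounded matrix with bounded inverse, plus a term of size at most $e^{o(j)}$. Also $J_T=2j+\mathcal O(1)$ and $\log T=o(j)$. Hence $\log(|U_T|/T)/J_T\to\lambda$. The inequality $|U_T|/T\le C\Theta_T$ proves the first claim.

If $N=4$, the four weights are linear functions of the mass, the mean and $H$, so $\Theta_T\le C(1+|U_T|/T)$ as well. The limit law for the crossings gives the last claim. ∎

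**6.3. Chain.** *Proof of Proposition 3.5.* The states are $x_1,\dots,x_L$ and $y_0,\dots,y_L$. At $x_l$, a safe action pays $0$, a risky action pays $\pm R_{\max}$ with equal probability, and both lead to $y_{l-1}$. Ties go to the safe action. The states $y_l$ have one action and pay $0$. The state $y_0$ is absorbing, and for $l\ge1$, the state $y_l$ leads to $x_l$ or $y_0$ according to a fair bit $g_k^l$. Exactly the $x_l$ are tied, and their greedy actions are determined by the independent walks of their reward signs.

Let $H(\nu):=\int z^+\,d\nu$ and $Y_k^l:=H(S_k^{y_l})$. Then $Y_k^0=0$ and $Y_k^l=\gamma\sum_{j<k}g_j^lH(W_j^{x_l})$. Condition on all rewards, and let $\|\cdot\|_2$ denote the conditional $L^2$ norm. The bits of level $l$ are independent of the measures at $x_l$, so
$$\|Y_k^l\|_2^2\ge\frac{\gamma^2}4\sum_{j<k}\|H(W_j^{x_l})\|_2^2.\tag{6.6}$$
When $x_l$ changes from risky to safe at time $k$,
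$$H(W_k^{x_l})=\gamma Y_{k-1}^{l-1}-H\big(S_{k-1}^{(x_l,\rm risky)}\big).\tag{6.7}$$
Since $\gamma V\le R_{\max}$, a risky update adds $d_j\mathbb 1\{r_j>0\}$ to $H$. The last term of (6.7) is therefore at most $Vk$ in absolute value. For $l=1$, its absolute value is $R_{\max}k/2$.

With probability bounded away from zero as $T\to\infty$, each $x_l$ has at least $\sqrt T$ such changes in the window $[\frac{2l}{2L+2}T,\frac{2l+1}{2L+2}T]$. On this event, alternate use of (6.7) and (6.6) gives constants $c_l>0$ with $\|Y_k^l\|_2\ge c_lT^{1+l/4}$ for large $T$ and all $k$ beyond window $l$.

Given the rewards, the policies are fixed, and $Y_T^L$ is a polynomial of degree at most $L$ in the bits. Bonami's lemma [9, Section 9.1] states that such a polynomial satisfies $\mathbb EY^4\le9^L(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y_T^L|\ge\frac12\|Y_T^L\|_2$ with conditional probability at least $\frac9{16}9^{-L}$. The claim follows from $|Y_T^L|\le VT\Theta_T$. ∎

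## 7. Conclusions.

The size of the signed iterates of speedy categorical control is at most exponential in the number of policy switches, and this is attained. For noisy rewards, the worst case is a sample complexity exponential in $1/\Delta$ when the optimal policy is unique, growth exponential in $\sqrt T$ when a tie lies on a cycle, and growth of order $T^{L/4}$ otherwise. The interpolated rule (5.1) avoids all three effects and extends the PAC bound of SCPE to control with a unique optimal policy.

The analysis covers synchronous updates, and the constants in the upper and lower exponents do not match. The lower bounds do not assert that every tie on a cycle causes divergence. A criterion for an individual MDP is left open.
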